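# Width Certificates for Compositional Generalization and Their Quasi-Polynomial Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Unitary operators can satisfy the multiplication laws of two overlapping subgroups and still violate the relations of the finite group they generate. We ask when a bound on their dimension, or *width*, excludes this failure without any cross-region data. For every $m\ge1$ we construct a group with a faithful representation of dimension $4^{m+1}$, generated by two proper subgroups, for which every exact compatible pair of local representations of width below $2^{m^2}$ obeys all relations of the group. We then show that this is optimal up to the constant in the exponent. If a finite subgroup of $\mathrm U(d)$, $d\ge2$, is generated by two proper subgroups, then at width $d^{O(\log d)}$ some model is locally equivalent to a faithful target and has a cross product of infinite order. The largest width that can certify the missing relations is therefore $2^{\Theta(\log^2d)}$. The upper bound uses the classification of finite simple groups. Its main step shows that every maximal subgroup of a finite subgroup of $\mathrm U(d)$ is the stabilizer of a vector in dimension $d^{O(\log d)}$.

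## 1 Introduction

In Sargsyan's quaternion example [16], correct multiplication inside $\langle i\rangle$ and $\langle j\rangle$ does not force $ji=-ij$. The failure already occurs in dimension two, the smallest dimension in which $Q_8$ acts faithfully. Restricting the size of the model cannot repair it.

Other tasks behave very differently. We construct a group that acts faithfully in dimension $2^{22}$, with two proper subgroups whose multiplication laws force every missing relation in all dimensions below $2^{100}$. We also determine, up to a constant in the exponent, how large such a gap can be.

**Setup.** A finite group $G$ is generated by proper subgroups $A$ and $B$ with overlap $C=A\cap B$. Only products within $A$ and within $B$ are observed. The certificate of [16] rounds approximate local operators to a representation of the infinite group $A*_CB$. Whether that representation satisfies the remaining relations of $G$ is left as a separate check. We study the smallest width at which this check can fail.

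**Mechanism.** Suppose every narrow representation of $A$ takes values in the linear span of its overlap operators. The overlap then leaves the first module no freedom to rotate against the second. Reed–Muller codes give groups with this property up to quasi-polynomial width. Conversely, a vector fixed by $A$ but not $B$, together with one fixed by $B$ but not $A$, permits such a rotation. The main work is to find these vectors in small dimension for every task.

**Connection to learning.** A width bottleneck is a hypothesis on the architecture, so it can be checked without evaluating an unseen product. Our results measure how much overparameterization it can tolerate. They concern all operator models that satisfy the local laws, regardless of how those models were trained.

**Related work.** The closest work is [16], which supplies the setting, the perturbation bound, and a deformation of the quaternion target. Marchetti et al. [12] and Sarkar et al. [17] study the widths needed to *express* group composition. We study the width at which incorrect solutions first appear.

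Using a small representation of an amalgam to identify a finite group goes back to Thompson's uniqueness criterion [19], which concerns prescribed local representations. Conjugating one factor by the centralizer of the overlap is the standard bending construction [9]. Combined with Collins's form of Jordan's theorem [6], bending gives an incorrect model of width at most $2(d+1)!$ when $G\le\mathrm U(d)$ and $d\ge71$. General quotients of such a group can require exponential dimension; see Moretó [14]. We show that quotients acting primitively require only quasi-polynomial dimension.

Our recursion through primitive quotients follows Luks [11]. Restricting alternating composition factors is an idea of Babai, Cameron and Pálfy [3], and passing to minimal supplements is used by Feit and Tits [7].

**Contributions.** We obtain a certificate from width and find its limit.

**1. A quasi-polynomial certified range.** For an explicit family of tasks with faithful dimension at most $d$, local laws force all task relations up to width $2^{(1/4-o(1))\log^2d}$ (Section 4).

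**2. A matching order of growth for every task.** No task with faithful dimension at most $d$ has such a guarantee beyond width $2^{O(\log^2d)}$. An incorrect model exists by width $2d^{13/2}$ for solvable groups and by width two for nilpotent groups (Section 3).

**3. A theorem on finite linear groups.** Maximal subgroups are vector stabilizers in quasi-polynomial dimension, and this order of growth is necessary (Section 5).

The appendices contain the full proofs.

## 2 Setup and Definitions

Logarithms have base two, and all constants in $O(\cdot)$ are absolute. Write $d(G)$ for the least dimension of a faithful complex representation of $G$, and $V^H$ for the $H$-fixed subspace of $V$.

**Definition 1** (Tasks, models, and critical width)**.** A *task* is a finite group $G=\langle A,B\rangle$ with $A,B$ proper subgroups. A *model of width $w$* is a homomorphism $\rho:A*_CB\to\mathrm U(w)$, where $C=A\cap B$. Equivalently, it is a pair of representations $\rho_A,\rho_B$ agreeing on $C$. It *descends* if it factors through $G$. Two models are *locally equivalent* if their restrictions to $A$ are unitarily equivalent, and likewise for $B$.

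The *critical width* $w_*$ of a task is the least width of a model that does not descend. Let $W(d)$ be the supremum of $w_*$ over tasks with $d(G)\le d$.

### 2.1 What a subcritical width certifies

The useful range is $d(G)\le w<w_*$, where a faithful target exists and every model descends.

**Proposition 2** (Certificate from width)**.** *Let $w<w_*$.*

*(a) Locally equivalent models of width $w$ are unitarily equivalent representations of $G$.*

*(b) For $H=A,B$, let $F_H:H\to\mathrm U(w)$ satisfy $F_H(e)=I$. Suppose that $\varepsilon\le1/120$ and*
$$\max_{g,h\in H}\|F_H(gh)-F_H(g)F_H(h)\|_{\rm op}\le\varepsilon,\qquad \max_{c\in C}\|F_A(c)-F_B(c)\|_{\rm op}\le\varepsilon.$$
*Then some representation $\rho:G\to\mathrm U(w)$ satisfies $\|F_A(a)F_B(b)-\rho(ab)\|_{\rm op}\le24\varepsilon$ for all $a\in A$, $b\in B$.*

Part (b) is the certificate of [16] with descent supplied by the width. Part (a) excludes the variation within a type seen in [16, Example 11], apart from one global basis change.

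## 3 The Limit of the Width Certificate

### 3.1 Deformation and induction

Say that a representation of $G$ *detects* a subgroup $H$ if it contains a vector fixed by $H$ but not by $G$.

**Lemma 3** (Deformation)**.** *If a unitary representation of $G$ detects both $A$ and $B$, then some locally equivalent model $\rho$ has a product $\rho(a)\rho(b)$ of infinite order, with $a\in A$ and $b\in B$.*

**Lemma 4** (Induction)**.** *Let $H,S\le G$. If a representation $V$ of $S$ detects $S\cap H$, then $\operatorname{Ind}_S^GV$ detects $H$.*

Both are proved in Appendix A.

### 3.2 Main theorem

**Theorem 5** (Critical width)**.**

***Construction.*** *For every $m\ge1$ there is a task with*
$$d(G)\le4^{m+1},\qquad 2^{m^2}\le w_*\le2^{m^2+m+3}.$$
*For this task, every model of width below $2^{m^2}$ that is injective on $A$ and on $B$ is a faithful representation of $G$.*

***Limit.*** *There is an absolute constant $c$ with the following property. Take any task with $d(G)\le d$, where $d\ge2$, and any integer $w\ge d^{c\log d}$. Then there are a faithful target $\rho_t:G\to\mathrm U(w)$ and a locally equivalent model $\rho$ such that $\rho(a)\rho(b)$ has infinite order for some $a\in A$, $b\in B$.*

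***Special classes.*** *If $G$ is solvable and $d(G)\le d$, then $w_*\le2d^{13/2}$. If $G$ is nilpotent, then $w_*\le2$.*

Taking $m=\lfloor\frac12\log d\rfloor-1$ gives the growth of $W$.

**Corollary 6.** *As $d\to\infty$,*
$$\left(\tfrac14-o(1)\right)\log^2d\ \le\ \log W(d)\ \le\ O(\log^2d).$$

**Proof sketch.** **Why the lower bound holds.** The local groups differ from their overlap by one degree in a Reed–Muller code. If two characters of the larger code agree on the smaller one, at least one of them has a very long orbit. A narrow representation cannot contain that orbit, so its overlap operators already span all its local operators.

**Why the upper bound holds.** Enlarge $A$ and $B$ to maximal subgroups and detect each in quasi-polynomial dimension. Add a faithful representation and apply Lemma 3. The resulting model has the target's overlap type and local characters, and it separates the elements of each local group. It nevertheless violates a task relation.

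## 4 The Reed–Muller Task

Set $n=2m+1$ and $k=m+1$. Let $P_j$ be the additive group of functions $\mathbb F_2^n\to\mathbb F_2$ of degree at most $j$. With $\Gamma=\mathrm{GL}_n(\mathbb F_2)$ acting by substitution, put $X_j=P_j\rtimes\Gamma$. The task is
$$G=X_k\times X_k,\qquad A=X_k\times X_{k-1},\qquad B=X_{k-1}\times X_k. \tag{1}$$
Thus $C=X_{k-1}\times X_{k-1}$ and $G=AB$. At most a fraction $2^{1-\binom nk}$ of the elements of $G$ occur as local labels.

The group $X_k$ acts faithfully on $\mathbb C^{\mathbb F_2^n}$: a function $f$ multiplies by $(-1)^f$, and $\Gamma$ permutes coordinates. Hence $d(G)\le2^{n+1}=4^{m+1}$.

**Proposition 7** (The overlap spans the module)**.** *If $\sigma$ is a representation of $X_k$ of dimension below $2^{m^2}$, then*
$$\sigma(X_k)\subseteq\operatorname{span}\sigma(X_{k-1}).$$

The relations missing from the amalgam say that the two copies of $X_k$ commute. The law of $B$ says that the second copy commutes with the first copy of $X_{k-1}$. Proposition 7 turns this local statement into the missing one. Appendix B gives the details.

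## 5 Maximal Subgroups as Vector Stabilizers

**Theorem 8** (Small stabilizing representations)**.** *Let $G\le\mathrm U(d)$ be finite, with $d\ge2$. Every maximal subgroup $H$ is the stabilizer of a vector in a representation of $G$ of dimension $d^{O(\log d)}$. Dimension at most $d^{13/2}$ suffices when $G$ is solvable.*

The span of the vector's orbit is a faithful representation of the primitive group that $G$ induces on $G/H$. The general bound is optimal up to the constant in its exponent. Indeed, $X_k\le\mathrm U(2^{2m+1})$, while Proposition 7 shows that detecting a maximal subgroup containing $X_{k-1}$ requires dimension at least $2^{m^2}$.

The difficult case is a primitive quotient of affine type. Recall that a *chief factor* of $G$ is a minimal normal subgroup of a quotient of $G$.

**Proposition 9** (Short character orbits)**.** *Let $G\le\mathrm U(d)$ be finite, with $d\ge2$. Every abelian chief factor has a nontrivial character whose $G$-orbit has size $d^{O(\log d)}$. Size at most $d^{13/2}$ suffices when $G$ is solvable.*

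Without large alternating composition factors, we repeatedly pass to a normal subgroup on which the representation splits. Dividing the dimension by $j$ costs index $j^{O(\log d)}$, so the total cost is $d^{O(\log d)}$. Large alternating factors are removed beforehand by fixing $O(\log d)$ points in their natural actions. Appendices C–E carry this out.

## 6 Discussion and Conclusion

**What the theorem says and does not say.** On suitable tasks, the check of missing relations in [16] can be dropped even for models superpolynomially wider than the smallest faithful one. On no task can it be dropped beyond quasi-polynomial width. The quaternion group illustrates a general obstruction: every nilpotent task has an incorrect model of width at most two.

**Scope and limitations.** We do not determine the leading constant in Corollary 6 or claim that the solvable exponent is sharp. The incorrect model in Theorem 5 differs from every representation of $G$ on some cross product, but we give no uniform lower bound on that error. The positive results concern operators. A decoder must still assign names to unseen labels, and we make no claim that training finds operators satisfying the local laws.

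## A Subcritical Width, Deformation, and Induction

*Proof of Proposition 2.* (a) After a global basis change, the two models agree on $A$ and differ on $B$ by conjugation by a unitary commuting with the image of $C$. The group of such unitaries is a product of unitary groups, so it is connected. The models are therefore joined by a path of models, all of which descend. Since $G$ has finitely many characters of degree $w$, the character is constant along the path.

(b) By [4, Theorem 1.1], $F_H$ is uniformly within $\alpha_H\le\varepsilon+120\varepsilon^2\le2\varepsilon$ of a representation. By [16, Theorem 7 and Corollary 8], the condition $\varepsilon+\alpha_A+\alpha_B<1$ gives a model of width $w$ whose cross products are within $5(\alpha_A+\alpha_B)+4\varepsilon\le24\varepsilon$ of $F_A(a)F_B(b)$. This model descends. □

*Proof of Lemma 3.* Let $\sigma$ be the representation and $V$ its space. Since $G=\langle A,B\rangle$, neither of $V^A,V^B$ contains the other. Their dimensions $\alpha,\beta$ thus lie strictly between $0$ and $\gamma=\dim V^C$. Let $\Pi_A,\Pi_B$ be the orthogonal projections onto them.

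Extend $u\in\mathrm U(V^C)$ by the identity on $(V^C)^\perp$. It commutes with $\sigma(C)$, so $\sigma|_A$ and $u\sigma|_Bu^*$ define a model $\rho_u$. We have
$$\frac1{|A||B|}\sum_{a,b}\operatorname{tr}\big(\rho_u(a)\rho_u(b)\big)=\operatorname{tr}(\Pi_Au\Pi_Bu^*).$$
The right side takes the distinct values $\min(\alpha,\beta)$ and $\max(0,\alpha+\beta-\gamma)$. By connectedness it takes a transcendental value. For that $u$, some trace on the left is transcendental, and the corresponding matrix has infinite order. □

*Proof of Lemma 4.* Let $v$ be fixed by $S\cap H$ but not by $S$. In $\mathbb C[G]\otimes_{\mathbb C[S]}V$, the vector $\sum_{h\in H/(H\cap S)}h\otimes v$ is fixed by $H$. Its component in $1\otimes V$ is $v$, so $S$ does not fix it. □

## B Reed–Muller Calculations

*Proof of Proposition 7.* Let $\Sigma$ be the set of linear functionals $\chi:P_k\to\mathbb F_2$ for which $(-1)^\chi$ occurs in $\sigma|_{P_k}$. It is $\Gamma$-invariant and has fewer than $2^{m^2}$ elements.

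Suppose distinct $\chi,\chi'\in\Sigma$ agree on $P_{k-1}$. They differ on some monomial of degree $k$. Name the coordinates $(x,y)\in\mathbb F_2^k\times\mathbb F_2^{n-k}$ so that this monomial is $x_1\cdots x_k$. For $a\in\mathbb F_2^k$, let
$$e_a=\prod_{i=1}^k(x_i+a_i+1)$$
be the indicator of $x=a$. Since $e_a\equiv x_1\cdots x_k$ modulo $P_{k-1}$, we have $\chi(e_a)+\chi'(e_a)=1$. Exchanging $\chi$ and $\chi'$ if necessary, the set $\Lambda=\{a:\chi(e_a)=1\}$ has at least $2^{k-1}$ elements.

For a linear map $\phi:\mathbb F_2^k\to\mathbb F_2^{n-k}$, consider the shear $s_\phi(x,y)=(x,y+\phi(x))$. Given $a,b\in\Lambda$, the function $f=y_j(e_a+e_b)$ belongs to $P_k$, because the leading terms of $e_a$ and $e_b$ cancel. Moreover,
$$f\circ s_\phi=f+\phi_j(a)e_a+\phi_j(b)e_b,\qquad\text{so}\qquad \chi(f\circ s_\phi)=\chi(f)+\phi_j(a+b).$$
If $s_\phi$ fixes $\chi$, then $\phi$ vanishes on $\Lambda+\Lambda$, whose span has dimension at least $k-1$. The orbit of $\chi$ under the group of shears therefore has at least $2^{(k-1)(n-k)}=2^{m^2}$ elements. This contradicts the size of $\Sigma$.

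Restriction to $P_{k-1}$ is thus injective on $\Sigma$, so $\sigma(P_k)$ and $\sigma(P_{k-1})$ have the same joint spectral projections. It follows that $\sigma(P_k)\subseteq\operatorname{span}\sigma(P_{k-1})$. Multiplying by $\sigma(\Gamma)$ finishes the proof. □

*Proof of the construction in Theorem 5.* Take a model for (1) of width below $2^{m^2}$, and set $\sigma_1(x)=\rho_A(x,1)$ and $\sigma_2(x)=\rho_B(1,x)$. For $x\in X_{k-1}$, the matrix $\sigma_1(x)=\rho_B(x,1)$ commutes with $\sigma_2(X_k)$. By Proposition 7, so does all of $\sigma_1(X_k)$. Hence $(x,x')\mapsto\sigma_1(x)\sigma_2(x')$ is a representation of $G$ extending $\rho_A$ and $\rho_B$. This proves $w_*\ge2^{m^2}$.

Suppose the model is injective on $A$ and on $B$. Its kernel in $G$ meets both direct factors trivially, so it is central. The center of $\Gamma$ is trivial, and the $\Gamma$-invariant functions of degree at most $k<n$ are constant. Thus $Z(G)\le C$, and the kernel is trivial.

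For the upper estimate, let $U\le\mathbb F_2^n$ have dimension $k$ and stabilizer $\Gamma_U$. The character
$$(f,g)\longmapsto(-1)^{\sum_{x\in U}f(x)}$$
of $P_k\rtimes\Gamma_U$ is nontrivial, and is trivial on $P_{k-1}\rtimes\Gamma_U$. Lemma 4 detects $X_{k-1}$ in $X_k$ in dimension $[\Gamma:\Gamma_U]<4\cdot2^{k(n-k)}$. Pull this representation back along both projections of $G$ and take the direct sum. Lemma 3 gives $w_*\le2^{m^2+m+3}$. □

## C Group-Theoretic Preliminaries

Besides Clifford's theorem and elementary finite group theory, we use the following results. The first three depend on the classification.

**(F1)** A primitive permutation group of degree $j\ge2$ has order at most $j^{1+\log j}$, is one of four Mathieu groups, or lies between $\mathrm{Alt}(m)^r$ and $\mathrm{Sym}(m)\wr\mathrm{Sym}(r)$ with $j=\binom mb^r$ for some $1\le b<m$ [13, Theorem 1.1].

**(F2)** If a nonabelian, nonalternating finite simple group $T$ has a nontrivial complex projective representation of degree $e$, then $|T|\le e^{O(\log e)}$. For Lie type of rank $r$ over $\mathbb F_q$, this follows from $\log|T|=O(r^2\log q)$ and the bound $\log e=\Omega(r\log q)$ of [10].

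**(F3)** A nonabelian finite simple group $T$ is generated by two elements [2], so $|\operatorname{Aut}T|\le|T|^2$. Its outer automorphism group is solvable. A finite 6-transitive permutation group contains the alternating group [5].

**(F4)** A solvable irreducible linear group on a finite vector space $E$ has order at most $|E|^{9/4}$. A solvable primitive permutation group of degree $j$ has order at most $j^{13/4}$ [15, 20].

**(F5)** The *components* of a finite group $X$, its subnormal quasisimple subgroups, commute with one another and with each largest normal $r$-subgroup $O_r(X)$. The product $F^*(X)$ of all these subgroups contains its own centralizer [1, §31]. Every finite $r$-group has a characteristic subgroup $R$ such that $R/Z(R)$ is elementary abelian and the automorphisms acting trivially on $R$ form an $r$-group [8, Theorem 5.3.11].

**(F6)** A proper subdirect product of nonabelian finite simple groups projects, in some two coordinates, onto the graph of an isomorphism [18].

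We also use the *minimal supplement* observation. If $X$ maps onto a group and no proper subgroup of $X$ does so under the same map, the kernel lies in the Frattini subgroup of $X$ and is nilpotent.

For $t\ge4$, call a finite group *$t$-bounded* if it has no composition factor $\mathrm{Alt}(m)$ with $m>t$. This property passes to normal subgroups, quotients, and extensions. A *section* is a quotient of a subgroup.

**Lemma 10** (Rank bound)**.** *Let $X\le\mathrm{GL}_n(F)$ be finite. For a prime $\ell\ne\operatorname{char}F$, every elementary abelian $\ell$-section of $X$ has rank below $2n$. If $\prod_i\mathrm{Alt}(m_i)$ is a section, with all $m_i\ge5$, then $\sum_im_i<20n$.*

*Proof.* A Sylow $\ell$-subgroup is monomial over $\overline F$. Its diagonal subgroup is abelian of rank at most $n$. The index of that subgroup divides $n!$, so it is at most $\ell^{n-1}$. This proves the first assertion. For the second, choose $\ell\in\{3,5\}$ different from $\operatorname{char}F$. Disjoint $\ell$-cycles give an elementary abelian section of rank at least $\sum_i\lfloor m_i/5\rfloor\ge\sum_im_i/10$. □

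## D Proof of the Short-Orbit Bound

**Groups without large alternating factors.**

**Lemma 11** (Splitting)**.** *Let $X\le\mathrm{GL}(V)$ be finite, irreducible, and $t$-bounded, with $\dim_{\mathbb C}V=n\ge2$. There are a divisor $j\ge2$ of $n$ and $N\trianglelefteq X$ such that $[X:N]\le j^{O(t+\log j)}$ and every irreducible constituent of $V|_N$ has dimension at most $n/j$. If $X$ is solvable, one can require $[X:N]\le j^{13/2}$.*

*Proof.* Suppose $X$ permutes a decomposition of $V$ into $j\ge2$ nonzero summands. Choose $j$ minimal, so that the permutation action is primitive, and let $N$ be its kernel. Apply (F1) or (F4). In the last case of (F1) we have $m\le t$ and $m^r\le j$, so the order is at most $(m!)^rr!\le j^{t+\log j}$.

Otherwise, Clifford's theorem shows that every normal subgroup acts homogeneously. In particular, every abelian normal subgroup is scalar. Put $Z=Z(X)$ and choose a minimal normal subgroup $Y/Z$ of $X/Z$. Then $Z(Y)=Z$. Write $V=U\otimes U'$, where $Y$ acts faithfully and irreducibly on $U$ and trivially on $U'$. Set $j=\dim U\ge2$ and $N=C_X(Y)$.

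The group $N$ acts only on $U'$, which gives the dimension bound. The quotient $X/N$ acts faithfully on $Y$ and fixes $Z$. Its subgroup acting trivially on $Y/Z$ embeds in $\operatorname{Hom}(Y/Z,Z)$.

If $Y/Z$ is elementary abelian, the character of $U$ vanishes outside $Z$, so $|Y/Z|=j^2$. Since $Z$ is cyclic,
$$[X:N]\le j^2|\operatorname{Aut}(Y/Z)|\le j^{2+4\log j}.$$
When $X$ is solvable, its action on $Y/Z$ is irreducible, and (F4) improves this to $j^{2+9/2}$.

If $Y/Z\cong T^r$ with $T$ nonabelian simple, then $\operatorname{Hom}(Y/Z,Z)$ is trivial. The group $Y$ is a central product of $Z$ and $r$ covers of $T$, so $U$ is a tensor product of nontrivial representations of those covers. Their least degree $e\ge2$ satisfies $e^r\le j$. We have $|T|\le e^{O(t+\log e)}$, by (F2) or, for alternating $T$, by Lemma 10. Hence
$$[X:N]\le|T|^{2r}r!\le j^{O(t+\log j)}.\qquad\square$$

**Lemma 12.** *Let $X\le\mathrm{GL}_d(\mathbb C)$ be finite and $t$-bounded, with $d\ge2$. For some $\kappa=O(t+\log d)$, every nonabelian composition factor has order at most $d^\kappa$, and every abelian chief factor has a nontrivial character with orbit size at most $d^\kappa$. For solvable $X$, one can take $\kappa=13/2$.*

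*Proof.* Choose $\kappa$ so that the index in Lemma 11 is at most $j^\kappa$ for all $j\le d$. By induction on $n\le d$, we prove the bounds with $n^\kappa$ for groups having a faithful representation whose irreducible constituents have degree at most $n$. For $n=1$ the group is abelian, and the claim is immediate.

Successively intersecting the kernels of the constituents gives a normal series of $X$. Each factor is $X$-isomorphic to a normal subgroup of one constituent's image. By the Jordan–Hölder theorem with operators, every chief factor occurs in one of those images. We may therefore assume that $X$ is irreducible of degree $n\ge2$.

Take $j,N$ from Lemma 11 and a chief series through $N$. A factor above $N$ has order at most $j^\kappa$. It is centralized by $N$, so its character orbits satisfy the same bound.

Now consider a factor $L/K$ with $L\le N$. Its nonabelian composition factors are covered by induction for $N$. If it is abelian, choose $K\le K_1<L$ with $L/K_1$ a chief factor of $N$. Induction gives a nontrivial character of $L/K_1$ with $N$-orbit of size at most $(n/j)^\kappa$. As a character of $L/K$, it has $X$-orbit of size at most $n^\kappa$. □

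**Removing large alternating factors.**

**Lemma 13.** *Let a finite group $X$ act linearly on a nonzero $\mathbb F_p$-space $E$ of dimension at most $n$, where $n\ge2$. Put $t=40\log n$. There are a subgroup $S$ of index at most $n(20n)^{5\log n}$ and a nonzero $S$-invariant subspace on which $S$ induces a $t$-bounded group.*

*Proof.* Pass to an irreducible submodule, and write it as induced from a primitive module of a subgroup of index at most $n$. After factoring out the kernel, it suffices to treat an irreducible primitive group $X\le\mathrm{GL}(E)$ and obtain index at most $(20n)^{5\log n}$.

Every normal subgroup now acts homogeneously. Its constituents over $\overline{\mathbb F}_p$ are Galois conjugate, so each is faithful and has degree at most $n$. In particular, $O_p(X)=1$ and normal subgroups have cyclic centers. We use the following tensor-product observation twice:

$(*)$ If $b$ pairwise commuting perfect groups all act nontrivially on an irreducible $\overline{\mathbb F}_p$-module for their product, that module has dimension at least $2^b$.

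Let $L$ be the product of the components of $X$. By $(*)$, there are $s\le\log n$ of them.

*Step 1: $X/L$ has no section $\mathrm{Alt}(m)$ with $m>t$.* This stronger property passes to all subgroups, as well as to quotients and extensions. Consider
$$X\longrightarrow\operatorname{Out}(L)\times\prod_r\operatorname{Aut}(O_r(X)).$$
By (F5), its kernel contains $L$ and is abelian modulo $L$. The group $\operatorname{Out}(L)$ embeds in $\operatorname{Out}(L/Z(L))$. By (F3), it has a solvable normal subgroup with quotient in $\mathrm{Sym}(s)$.

For $O_r(X)\ne1$, take $R$ from (F5). It has a faithful absolutely irreducible representation of degree at most $n$ in characteristic $p\ne r$. As in Lemma 11, $|R/Z(R)|=r^a\le n^2$. The kernel of
$$\operatorname{Aut}(O_r(X))\longrightarrow\operatorname{Aut}(R/Z(R))=\mathrm{GL}_a(\mathbb F_r)$$
is solvable. Indeed, it induces an abelian group on the cyclic group $Z(R)$; its subgroup fixing $Z(R)$ induces an abelian group on $R$; and its subgroup fixing $R$ is an $r$-group. By Lemma 10, alternating sections of $\mathrm{GL}_a(\mathbb F_r)$ of degree $m\ge5$ have $m<20a\le t$. This proves Step 1.

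*Step 2: a vector fixed by most of each large component.* Call a component *large* if its simple quotient is $\mathrm{Alt}(\Omega_h)$ with $|\Omega_h|>t$. Let $\Omega$ be the disjoint union of these sets. Lemma 10 gives $|\Omega|<20n$. Since $t\ge40$, conjugation induces an action of $X$ on $\Omega$, and each large component has center of order at most two.

Choose $\ell\in\{3,5\}\setminus\{p\}$. Each $\ell$-cycle in $\mathrm{Alt}(\Omega_h)$ has a unique lift of order $\ell$ to its component. For $D\subseteq\Omega_h$ with $|D|\ge5$, let $L(D)$ be generated by the lifts supported in $D$. This is the derived subgroup of the preimage of $\mathrm{Alt}(D)$, and it is perfect. Lifts with disjoint supports commute, since their commutator is central in a component and has order dividing both $2$ and $\ell$.

Choose a maximal, possibly empty, sequence of pairs $(D_i,g_i)$, $1\le i\le b$, with the following properties. The $D_i$ are disjoint five-element sets, each contained in some $\Omega_h$. Each $g_i$ is a lifted $\ell$-cycle supported in $D_i$. Finally,
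$$Q=(g_1-I)\cdots(g_b-I)\ne0\quad\text{on }E.$$
The $g_i$ are simultaneously diagonalizable over $\overline{\mathbb F}_p$, so some joint eigenvalue has no coordinate equal to one. It occurs in a composition factor of $E\otimes\overline{\mathbb F}_p$ for $\prod_iL(D_i)$. Every $L(D_i)$ acts nontrivially there, and $(*)$ gives $b\le\log n$.

Put $\Delta=\bigcup_iD_i$. Then $|\Delta|\le5\log n$, so each $\Omega_h\setminus\Delta$ has at least five points. Let
$$Y=\prod_hL(\Omega_h\setminus\Delta).$$
By maximality, $(g-I)Q=0$ for every lifted $\ell$-cycle $g$ supported outside $\Delta$. Thus $0\ne QE\subseteq E^Y$.

*Step 3: the subgroup.* Let $S$ be the pointwise stabilizer of $\Delta$ in $X$. Its index is at most $(20n)^{5\log n}$. It contains and normalizes $Y$, so it acts on $E^Y$ through $S/Y$. The group $S/(S\cap L)$ is $t$-bounded by Step 1. The nonabelian composition factors of $(S\cap L)/Y$ come from components that are not large. Hence $S/Y$ is $t$-bounded. □

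*Proof of Proposition 9.* The solvable case is Lemma 12. In general, let $M=L/K$ be an abelian chief factor of exponent $p$. By Lemma 10, its character group $\widehat M$ has dimension below $2d$ over $\mathbb F_p$.

Lemma 13 gives a subgroup $S$ of index $d^{O(\log d)}$ and a nonzero subspace $E_0\le\widehat M$ on which $S$ induces a $t$-bounded group $\overline S$, with $t=40\log(2d)$. We may take $E_0$ irreducible. Since $L$ acts trivially on $\widehat M$, we may also enlarge $S$ to contain $L$. Then $E_0$ is the character group of a chief factor $L/K_1$ of $S$.

Let $P$ be a Sylow $p$-subgroup of $L$. The Frattini argument gives $S=LN_S(P)$, so $N_S(P)$ maps onto $\overline S$. Choose $S_0\le N_S(P)$ minimal with this property. The kernel of $S_0\to\overline S$ is nilpotent, so $X=PS_0$ is $t$-bounded.

Since $L=K_1P$, there is an $X$-isomorphism $L/K_1\cong P/(P\cap K_1)$. This is a chief factor of $X$, because $X$ induces the irreducible group $\overline S$ on its dual. Apply Lemma 12 to $X\le\mathrm U(d)$. Some nontrivial character in $E_0$ has $X$-orbit, and hence $S$-orbit, of size $d^{O(\log d)}$. Multiplying by $[G:S]$ bounds its $G$-orbit. □

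## E Proof of the Stabilizer Theorem and the Width Limit

*Proof of Theorem 8.* By maximality, it suffices to detect $H$. Let $K=\bigcap_{g\in G}gHg^{-1}$, and put $\overline G=G/K$ and $\overline H=H/K$. Choose a minimal normal subgroup $M$ of $\overline G$. Then $M\not\le\overline H$ and $\overline G=M\overline H$. We detect $\overline H$ in $\overline G$ and pull back to $G$.

*Abelian $M$.* The intersection $M\cap\overline H$ is normal in $\overline G$, hence trivial. Take a character $\lambda$ of $M$ from Proposition 9. Its stabilizer is $S=M\rtimes\overline H_\lambda$, and $\lambda$ extends to a character of $S$ trivial on $\overline H_\lambda$. Lemma 4 detects $\overline H$ in dimension $[\overline G:S]$, the orbit size of $\lambda$. This also proves the solvable assertion.

*Nonabelian $M$.* Write $M=T_1\times\dots\times T_r$ with each $T_i\cong T$ simple. Lemma 10 gives $r<2d$.

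If $T$ is not alternating, take a subgroup of $G$ minimal among those having $T$ as a quotient. The kernel is nilpotent, so this subgroup is $4$-bounded, and Lemma 12 gives $|T|\le d^{O(\log d)}$. If $T=\mathrm{Alt}(m)$, Lemma 10 gives $m<20d$.

Define an $\operatorname{Aut}(T_1)$-set $\Omega$ as follows. For $T=\mathrm{Alt}(m)$ with $m\ge8$, use ordered six-tuples of distinct points. Otherwise use the regular action of $\operatorname{Aut}(T_1)$. By (F3), $|\Omega|\le d^{O(\log d)}$, and every proper subgroup of $T_1$ has more orbits on $\Omega$ than $T_1$ has.

Put $V=\mathbb C^\Omega$ and $R=M\cap\overline H$. Since $\overline H$ permutes the $T_i$ transitively, the projections $R_i\le T_i$ of $R$ all have the same order. There are three cases.

1. **$1<R_1<T_1$.** Let $S=N_{\overline G}(T_1)$ act on $V$ through $\operatorname{Aut}(T_1)$. The group $S\cap\overline H$ normalizes $R_1$, so it commutes with the orthogonal projection $\Pi$ onto $V^{R_1}$. If $T_1$ also commuted with $\Pi$, it would act on $V^{R_1}$ with nontrivial kernel, hence trivially. This contradicts the orbit count. Thus conjugation on $\operatorname{End}(V)$ detects $S\cap\overline H$.

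2. **$R_1=T_1$.** By (F6), after relabeling, $R$ projects onto the graph of an isomorphism in $T_1\times T_2$. Use it to identify $T_2$ with $T_1$, and put $S=N_{\overline G}(T_1)\cap N_{\overline G}(T_2)$. Conjugation on the two factors gives homomorphisms $\alpha,\beta:S\to\operatorname{Aut}(T_1)$. They agree on $S\cap\overline H$, which normalizes the graph.

3. **$R=1$.** Put $S=N_{\overline G}(T_1)=M\rtimes(S\cap\overline H)$. Let $\alpha$ be conjugation on $T_1$, and let $\beta$ be its composite with the retraction $S\to S\cap\overline H$. Again they agree on $S\cap\overline H$.

In cases 2 and 3, $\beta$ is trivial on $T_1$, whereas $\alpha(T_1)$ acts nontrivially on $V$. Under the action $\Xi\mapsto\alpha(s)\Xi\beta(s)^{-1}$ on $\operatorname{End}(V)$, the identity is therefore fixed by $S\cap\overline H$ and not by $S$.

In every case $[\overline G:S]\le r^2$. Lemma 4 detects $\overline H$ in dimension at most $r^2|\Omega|^2=d^{O(\log d)}$. □

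*Completion of the proof of Theorem 5.* Apply Theorem 8 to maximal subgroups containing $A$ and $B$. The direct sum of the two representations detects both $A$ and $B$. Add a faithful representation of dimension at most $d$. The total dimension is at most $d^{c\log d}$ for an absolute $c$, and trivial summands raise it to any prescribed $w\ge d^{c\log d}$. Call the result $\rho_t$ and apply Lemma 3.

To bound $w_*$ alone, omit the extra summands. If $G$ is nilpotent, every maximal subgroup is normal of prime index and is detected by a one-dimensional character, so $w_*\le2$. This includes the case $d(G)=1$. For solvable $G$ and $d\ge2$, the solvable bound in Theorem 8 gives $w_*\le2d^{13/2}$. □
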